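# Maximizing Multivariate Information Beyond Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized Cohesion and the divergence from the $k$th order hierarchical model measure dependence among $n$ variables with $q$ values. Both are at most $(n-k)\ln q$, with equality for maximum distance separable codes. We ask how much of this value survives when there are too many variables for such codes to exist. If $n\ge 2q(n-k)$, linear codes and orthogonal arrays of strength $k$ have divergence at most $\ln 2q$. General distributions do far better. For every $q\ge3$ and all $1\le k<n$, the maximal divergence is within an absolute constant factor of $(n-k)\ln q$. The factor is $1-O(\ln\ln q/\ln q)$ as $q$ grows, uniformly in $n$ and $k$. No constant factor is possible for $q=2$. For binary variables and $2\le k\le5$, we also determine the maximal normalized Cohesion up to $o(1)$ as $n\to\infty$. For every fixed $k\ge2$, no binary linear code attains it once $n$ is large.

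## I. INTRODUCTION

Systems studied with multivariate information usually have many components, each with few states. A neuron fires or is silent, and a site in a genome carries one of four letters. To judge whether a measured amount of higher-order dependence is large, one needs to know how much such a system could carry.

Reing, Ver Steeg and Galstyan [1] answered this when the alphabet is large compared with the number of variables. They showed that Fujishige's measures [2], which they named Cohesion, are then maximized by maximum distance separable (MDS) codes. The same codes maximize the divergence from a hierarchical model [4], so an inequality between the two measures [3] is tight at the extremes. For small alphabets, they suggested from experiments that the maximizers of Cohesion remain linear.

We ask whether the length restriction on MDS codes limits the information itself, or only the codes. With at least three letters, a constant fraction of the MDS value is attainable at every length. With a large fixed alphabet, nearly all of it is. Binary variables behave differently, and for them we study the maximum of Cohesion directly. In both settings the best distributions improve on every linear code.

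Section II introduces the measures, summarizes the results and explains why codes fall short. Section III has two independent parts, one for each main theorem. Section IV proves the theorems. Section V discusses earlier work, and Section VI lists what remains open.

## II. COHESION MEASURES

### A. Cohesion and divergence

Let $X=(X_1,\dots,X_n)$ have distribution $p$ on $\mathbb Z_q^n$, and let $U$ be the uniform distribution. Logarithms are natural. Throughout, $1\le k<n$ and $d=n-k$. A code is identified with the uniform distribution on its words.

Write $h_k$ for the average of $H(X_A)$ over sets $A$ of size $k$. **Cohesion-$k$** and its normalized form are
$$\mathcal C^{(k)}=\sum_{|A|=k}H(X_A)-\binom{n-1}{k-1}H(X),\qquad \bar{\mathcal C}^{(k)}=\frac{\mathcal C^{(k)}}{\binom{n-1}{k-1}}=\frac nk h_k-H(X).$$

Let $p^{(k)}$ be the distribution of largest entropy with the same $k$th order marginals as $p$. The divergence of $p$ from the $k$th order hierarchical model is $D(p\|p^{(k)})=H(p^{(k)})-H(p)$ [6, Theorem A]. Han's inequality for $p^{(k)}$, together with $H(X)\ge h_k$, gives the known bounds [1], [3]
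$$D(p\|p^{(k)})\le\bar{\mathcal C}^{(k)}\le d\ln q. \tag{1}$$
We write $M_q(n,k)$ for the maximal divergence. Equivalently,
$$M_q(n,k)=\max\{H(p')-H(p):\ p,p'\text{ have the same }k\text{th order marginals}\}. \tag{2}$$

### B. Summary of main results

Theorem 1 gives absolute constants $c,C>0$ such that, for all $q\ge3$ and $1\le k<n$,
$$M_q(n,k)\ge d\cdot\max\{c\ln q,\ \ln q-C\ln\ln q\}.$$
For large $q$, both inequalities in (1) are therefore nearly tight at the extremes, however many variables there are. Proposition 2 shows that $q\ge3$ is necessary.

Theorem 2 treats $q=2$ with $k$ fixed and $n\to\infty$. For $2\le k\le5$ it gives
$$\max\bar{\mathcal C}^{(k)}=n\ln2-\ln n-\gamma_k+o(1),$$
with the constants in Table I. It also finds the effective number $e^{H(X)}$ of outcomes of any maximizer. For $k\ge6$ it locates the constant term within $O(k^32^{-k})$. For every fixed $k\ge2$, linear codes eventually fall short.

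**Table I. Binary maximizers of Cohesion**

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\gamma_k$ | $\frac34-\ln4$ | $\frac12-\ln\frac32$ | $\frac58$ | $\frac12+\ln2$ |
| $\lim e^{H(X)}/n$ | $1/4$ | $2/3$ | $1$ | $2$ |

### C. Why codes fall short

For functions on $\mathbb Z_q^n$, the mean $E$, inner products, norms and densities are taken with respect to $U$.

**Proposition 1 (after Friedman and Bierbrauer [9]).** *Let $n\ge2qd$. If $p$ has uniform $k$th order marginals, or is a linear code over $\mathbb F_q$, then $D(p\|p^{(k)})\le\ln 2q$.*

*Proof.* Suppose the marginals are uniform, and let $f$ be the density of $p$. Let $E_i$ average over coordinate $i$. The eigenvalue of $\sum_iE_i$ on a character is its number of trivial factors. Every nonconstant character occurring in $f$ has fewer than $d$ of these. Since $E_if\ge f/q$,
$$\frac nq\|f\|_2^2\le\Big\langle f,\sum_iE_if\Big\rangle\le n+d\|f\|_2^2.$$
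Hence $\|f\|_2^2\le2q$, and $D(p\|U)\le\ln\|f\|_2^2$ by Jensen's inequality.

For a linear code, write its dual as $V\oplus W$, where $V$ is spanned by the dual words of weight at most $k$. Every distribution with the same marginals is supported on $V^\perp$, so the divergence is at most $\ln|W|$. The space $W$ has no nonzero word of weight at most $k$, so $W^\perp$ has uniform $k$th order marginals. The first case gives $|W|\le2q$. ∎

For example, take $k=n-2$ and $n\ge4q$. Codes reach at most $\ln q+\ln2$, whereas Theorem 1 gives $2\ln q-O(\ln\ln q)$. The obstruction above is an estimate in $L^2$. Our construction avoids it by allowing a correction that need only be small in $L^r$ for some $r<2$.

## III. PRELIMINARIES

### A. High-order functions and random translates

Let $\mathcal T$ be the space of real functions orthogonal to every function of at most $k$ coordinates. It is invariant under translations. Two densities have the same $k$th order marginals exactly when their difference lies in $\mathcal T$. Put $b=q-1$, and let $w(x)$ count the zero coordinates of $x$.

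**Lemma 1.** *If $P$ is a real polynomial of degree less than $d$, then $P(w)(-b)^w\in\mathcal T$.*

*Proof.* The function $(-b)^w$ is a product of $n$ factors, one per coordinate, each with mean zero. The product of $P(w)$ with a function of $k$ coordinates is a sum of functions of at most $n-1$ coordinates. In each term, average over an unused coordinate first. ∎

For independent uniform points $c_1,\dots,c_N\in\mathbb Z_q^n$, write $\bar\phi(x)=\frac1N\sum_i\phi(x-c_i)$. We use $\mathbf E$ for expectations of random variables.

**Lemma 2 (after von Bahr and Esseen [10]).** *For $1\le r\le2$,*
$$\mathbf E\|\bar\phi-E\phi\|_r\le2N^{1/r-1}\|\phi\|_r.$$

*Proof.* Fix $x$, let $Y_i=\phi(x-c_i)$, and take independent copies $Y_i'$. Symmetrization and Jensen's inequality give
$$\mathbf E\Big|\sum_i(Y_i-E\phi)\Big|^r\le\mathbf E\Big(\sum_i(Y_i-Y_i')^2\Big)^{r/2}\le\sum_i\mathbf E|Y_i-Y_i'|^r\le N2^r\|\phi\|_r^r.$$
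Average over $x$, divide by $N^r$ and take $r$th roots. ∎

We also need polynomials that approximate the Kronecker delta $\delta_{j0}$.

**Lemma 3.** *There is $\zeta\in(0,1)$ such that, for every $d\ge1$, some real polynomial $P$ of degree less than $d$ satisfies*
$$|P(j)-\delta_{j0}|\le\frac{\zeta^d}{1-\zeta}\,e^{|j|/10}\qquad(j\in\mathbb Z).$$

*Proof.* The function $\omega(z)=\frac{2}{5\pi}\operatorname{artanh}z$ maps the unit disc onto the strip $|\operatorname{Im}\omega|<1/10$. Since $\omega(0)=0$, we can expand
$$e^{ij\omega(z)}=\sum_{l\ge0}P_l(j)z^l$$
with polynomials $P_l$ of degree at most $l$. Cauchy's estimate gives $|P_l(j)|\le e^{|j|/10}$.

Let $\zeta=\tanh(5\pi^2/2)$. Every $\omega\in[-\pi,\pi]$ is the image of some $z\in[-\zeta,\zeta]$. There, dropping the terms with $l\ge d$ causes an error of at most $e^{|j|/10}\zeta^d/(1-\zeta)$. Average the truncated series over $\omega\in[-\pi,\pi]$ and take real parts. ∎

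### B. Fourier weights of binary distributions

Here the alphabet is $\{\pm1\}$, the order $k\ge2$ is fixed, and implied constants may depend on $k$. Let $D_k=k\ln2-h_k$, the average divergence of a $k$th order marginal from uniform. Then
$$\bar{\mathcal C}^{(k)}=n\ln2-\Phi,\qquad \Phi=H(X)+\frac nkD_k. \tag{3}$$
Put $\hat p(S)=\mathbf E\prod_{i\in S}X_i$. Let $W_j$ be the average of $\hat p(S)^2$ over $|S|=j$, and set $\chi=\sum_{j=1}^k\binom kjW_j$.

**Lemma 4.** *We have $D_k\ge2^{-k-1}\chi$ and*
$$D_k\ge\frac\kappa2\chi-O(\chi^{3/2}),$$
*with $\kappa=1$ for every distribution and $\kappa=\ln4$ for linear codes. If $\max_{1\le|S|\le k}|\hat p(S)|\to0$, then $D_k=(\frac12+o(1))\chi$.*

*Proof.* Let $1+\varphi_A$ be the density of $X_A$. By Parseval's identity, $\chi$ is the average of $E\varphi_A^2$ over $|A|=k$. Pinsker's inequality gives $D(p_A\|U_A)\ge\hat p(S)^2/2$ for nonempty $S\subseteq A$, which proves the first claim. The last claim follows from Taylor expansion.

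For $z\ge-1$ we have $(1+z)\ln(1+z)\ge z+z^2/2-z^3/6$, because the fourth derivative is positive. Thus
$$D(p_A\|U_A)\ge\tfrac12E\varphi_A^2-\tfrac16E\varphi_A^3.$$
For a linear code, let $y=2^m-1$ count the nonzero dual words supported in $A$. Then $D(p_A\|U_A)=m\ln2$, $E\varphi_A^2=y$ and $E\varphi_A^3=y(y-1)$. Also $m\ge y-y(y-1)/2$. In both cases it suffices to bound the average of $E\varphi_A^3$ by $O(\chi^{3/2})$.

This cubic moment is the sum of
$$\hat p(I_1\cup I_2)\,\hat p(I_2\cup I_3)\,\hat p(I_3\cup I_1)$$
over disjoint $I_1,I_2,I_3\subseteq A$ whose pairwise unions are nonempty. Fix their sizes, with total $s$. A given triple lies in a fraction $O(n^{-s})$ of the sets $A$.

The sum over all such triples in $[n]$ is the trace of a product of three matrices. The first has entries $\hat p(I_1\cup I_2)\mathbf 1_{I_1\cap I_2=\emptyset}$ and squared Frobenius norm $O(n^{|I_1|+|I_2|}\chi)$. The others are analogous. The trace is bounded by the product of the three Frobenius norms, which is $O(n^s\chi^{3/2})$. ∎

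Let $X'$ be an independent copy of $X$, and let $Z=\frac1n\sum_iX_iX_i'$ be their **overlap**. Define a measure and a polynomial on $[-1,1]$ by
$$\nu(dz)=nz^2\Pr(Z\in dz),\qquad g(z)=\frac{(1+z)^k-1-kz}{z^2}.$$
The formula $g(z)=k(k-1)\int_0^1(1-s)(1+sz)^{k-2}ds$ shows that $g$ is nonnegative and convex there.

**Lemma 5.** *The measure $\nu$ has total mass at least $1$, satisfies $\int z\,d\nu\ge0$, and has $\nu\{1\}\ge ne^{-H(X)}$. Moreover,*
$$n\chi=knW_1+\int g\,d\nu-\binom k2+O(\chi+1/n).$$

*Proof.* Choose $j$ indices independently and uniformly, and let $S$ consist of those chosen an odd number of times. Then $\mathbf EZ^j$ is the mean of $\hat p(S)^2$. In particular,
$$\mathbf EZ=W_1,\qquad n\mathbf EZ^2=1+(n-1)W_2,\qquad \mathbf EZ^3\ge0.$$
This gives the first two claims. The third follows from $\sum_xp(x)^2\ge e^{-H(X)}$.

For $3\le j\le k$, an index repeats with probability $O(1/n)$, and $S$ is empty with probability $O(n^{-2})$. Given its size, $S$ is uniform. Hence $n\mathbf EZ^j=nW_j+O(\chi+1/n)$. Sum these identities with weights $\binom kj$. ∎

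## IV. MAXIMIZING DISTRIBUTIONS

### A. Divergence at every length

We begin with a function in $\mathcal T$ that resembles the density of one Hamming sphere. We then average random translates of it, using so few that the spheres cover only a small part of the space. The next lemma gives a condition under which the remainder averages to nearly a constant. The condition does not involve $n$.

**Lemma 6.** *Let $R>1$, $K\ge2$ and $\frac12<\alpha<1$. Let $P$ be a real polynomial of degree less than $d$, and put $\beta_j=|P(j)-\delta_{j0}|\,b^j$. Suppose that*
$$\eta:=K^{1-\alpha}\sum_{j\ge0}\beta_jR^{-\alpha j}+K^{1/2}\sum_{j<0}\beta_jR^{-j/2}<1.$$
*Then, for every $n>d$,*
$$M_q(n,n-d)\ge(1-\eta)\ln K-\ln4-\frac{2\eta}{1-\alpha}.$$

*Proof.* Choose $w_0$ to maximize $R^vU(w=v)$ over $0\le v\le n$. Put $J=w-w_0$ and $\mu=U(J=0)$. Then
$$U(J=j)\le\mu R^{-j}\qquad(j\in\mathbb Z). \tag{4}$$
Let $\psi=\mu^{-1}\mathbf 1_{J=0}$ and $t=\mu^{-1}P(J)(-b)^J$. The function $\psi$ is a density, and $t\in\mathcal T$ by Lemma 1.

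Write $\psi-t=\phi_1+\phi_2$, with $\phi_1$ supported on $J\ge0$ and $\phi_2$ on $J<0$. On the layer $J=j$ we have $|\psi-t|=\beta_j/\mu$. Put $r=1/\alpha$. The triangle inequality and (4) give
$$(K\mu)^{1-\alpha}\|\phi_1\|_r+(K\mu)^{1/2}\|\phi_2\|_2\le\eta. \tag{5}$$
Since $E\phi_1+E\phi_2=1>\eta$, this forces $K\mu<1$. Thus $N=\lceil1/(K\mu)\rceil$ satisfies $N\mu\le2/K$.

Average over $N$ random translates, using the same points for every function, and set
$$\varepsilon=\bar\psi-\bar t-1=(\bar\phi_1-E\phi_1)+(\bar\phi_2-E\phi_2).$$
Apply Lemma 2 to $\phi_1$ with exponent $r$ and to $\phi_2$ with exponent $2$. By (5) and $\|\cdot\|_r\le\|\cdot\|_2$, some choice of translates has $\|\varepsilon\|_r\le2\eta$.

Since $E\varepsilon=0$, the positive and negative parts $\varepsilon^\pm$ have a common mean $\xi\le\eta$. Define $p$ and $p'$ by the densities
$$f=\frac{\bar\psi+\varepsilon^-}{1+\xi},\qquad f'=\frac{1+\varepsilon^+}{1+\xi}.$$
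Their difference is $\bar t/(1+\xi)\in\mathcal T$, so their $k$th order marginals agree exactly.

The support $S$ of $\bar\psi$ has $U(S)\le2/K$ and $p(S)\ge1-\eta$. By data processing,
$$D(p\|U)\ge(1-\eta)\ln(K/2)-\ln2.$$
By Jensen's inequality and $\|f'\|_r\le1+2\eta$,
$$D(p'\|U)\le\frac r{r-1}\ln\|f'\|_r\le\frac{2\eta}{1-\alpha}.$$
Subtract the second estimate from the first and use (2). ∎

The sums defining $\eta$ converge whenever $R^{1/2}<b<R^\alpha$. Such an $R$ exists exactly when $b>1$, which is where the third letter is used.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $q\ge3$ and $1\le k<n$,*
$$M_q(n,k)\ge(n-k)\max\{c\ln q,\ \ln q-C\ln\ln q\}.$$

*Proof. Large alphabets.* Suppose $L=\ln b$ exceeds a sufficiently large absolute constant. All implied constants below are absolute. Put
$$\alpha=1-L^{-2},\qquad R=(bL^3)^{1/\alpha},\qquad m=\lfloor d/L\rfloor,\qquad l=d-1-m,$$
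$$P(j)=\prod_{i=1}^m\Big(1-\frac ji\Big)\prod_{i=1}^l\Big(1+\frac ji\Big).$$
Then $P$ has degree $d-1$, and $\beta_j=0$ for $-l\le j\le m$.

Let $\rho=8\sqrt R/b$ and $K=L^{-4}\rho^{-2(d-m)}$. Since $\ln R=L+3\ln L+O(1/L)$, we have $\ln\rho^{-2}=L-3\ln L+O(1)$. It follows that $\rho\le\frac12$, that $2\le K\le b^d$, and that
$$\ln K\ge d\,\big(L-7\ln L-O(1)\big). \tag{6}$$

If $j>m$, then $j>d/L$. Therefore $K^{1-\alpha}\le e^{d/L}\le e^j$ and
$$|P(j)|=\binom{j-1}m\binom{j+l}j\le\big(2e(1+L)\big)^j.$$
As $bR^{-\alpha}=L^{-3}$, the first term of $\eta$ is at most
$$\sum_{j\ge1}\big(2e^2(1+L)L^{-3}\big)^j=O(L^{-2}).$$

If $i>l$, then $i\ge d-m\ge m$, so
$$|P(-i)|=\binom{i+m}m\binom{i-1}l\le8^i.$$
The second term of $\eta$ is thus at most $\sqrt K\sum_{i\ge d-m}\rho^i\le2L^{-2}$.

Hence $\eta=O(L^{-2})$. Lemma 6 and (6) give
$$M_q(n,k)\ge d\,\big(L-7\ln L-O(1)\big).$$
This proves both bounds for $q$ above an absolute constant $q_0$.

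*Three letters.* Now $b=2$. Take $R=3$, $\alpha=3/4$, the polynomial of Lemma 3, and $K=\zeta^{-d}$. Both $2e^{1/10}3^{-3/4}$ and $e^{1/10}\sqrt3/2$ are less than one. Summing the geometric series gives
$$\eta=O(\sqrt K\,\zeta^d)=O(\zeta^{d/2}).$$
By Lemma 6, $M_3(n,k)\ge\frac d2\ln(1/\zeta)$ once $d$ exceeds an absolute constant.

For smaller $d$, compare $U$ with the code $\sum_ix_i=0$, which gives $M_3(n,k)\ge\ln3$. So $M_3(n,k)\ge c_3d$ always, for some $c_3>0$.

*Remaining alphabets.* By (2), $M_q\ge M_3$. This covers $3\le q\le q_0$ after decreasing $c$ and increasing $C$, since $\ln\ln3>0$. ∎

The following proposition, proved in the Appendix, shows that the theorem cannot extend to bits.

**Proposition 2.** *For $q=2$,*
$$M_2(n,k)\le\ln4+\frac{2(d+1)^2}n,\qquad \max\bar{\mathcal C}^{(k)}\ge\Big(d-\frac nk\Big)\ln2.$$
*In particular, the ratio of the two maxima tends to zero if $d\to\infty$ and $d/n\to0$.*

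### B. Cohesion of binary variables

We return to the notation of Section III-B and minimize $\Phi$. The constructions use sign matrices whose rows or columns are nearly orthogonal.

**Lemma 7.** *Fix $u\ge1$ or $0<u\le\frac12$. As $n\to\infty$, there are distributions with $H(X)=\ln(n/u)+o(1)$, $W_1=0$ and $\max_{1\le|S|\le k}|\hat p(S)|\to0$, for which $\nu$ converges weakly to*
$$u\delta_1\quad(u\ge1),\qquad u\delta_1+u\delta_{-1}+(1-2u)\delta_0\quad(u\le\tfrac12).$$

*Proof.* Choose an even $N\sim n/u$ in the first case, and an even $N\sim n/(2u)$ in the second. Let $Q$ be the least prime with $Q\ge\max(n,N)$, so that $Q\sim\max(n,N)$. Let $\lambda$ be the Legendre symbol modulo $Q$. Define the $N\times n$ sign matrix $B_{yi}=\lambda(y-i)$, replacing zeros by $1$. The nonzero eigenvalues of the full Legendre circulant are Gauss sums, so $\|B\|_{\rm op}\le\sqrt Q+1$.

We use the incomplete Weil bound [11]. For $j\ge1$ distinct residues $a_1,\dots,a_j$, it states that the sum of $\lambda((y-a_1)\cdots(y-a_j))$ over an interval of length at most $Q$ is $O(j\sqrt Q\ln Q)$. Thus the entrywise product of between one and $k$ distinct columns has sum $O(n^{0.6})$. So does the product of two distinct rows.

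Balance each column in turn by changing $O(n^{0.6})$ entries of its majority sign. There are $O(n^{1.6})$ changes in total. At every stage, at least three quarters of the rows have therefore received $O(n^{0.6})$ changes, and at least $N/4$ of these carry the majority sign. Always choose among those rows.

The resulting matrix $B'=B+\Delta$ still satisfies the estimates on products. Also $\|\Delta\|_{\rm op}=O(n^{0.6})$ and $\|\Delta\|_F=O(n^{0.8})$. Hence
$$\|B'B'^{\mathsf T}\|_F\le\|B\|_{\rm op}\sqrt{nN}+O(n^{1.4}).$$
For the uniform distribution on the rows of $B'$, the total mass of $\nu$ is
$$\frac{\|B'B'^{\mathsf T}\|_F^2}{nN^2}\le\max(n/N,1)+o(1).$$
Distinct rows have overlap $o(1)$, and $\nu\{1\}=n/N$. This proves the first case.

In the second case, use the rows and their negatives. The law of $Z^2$ is unchanged, so the total mass tends to $1$ by Lemma 5. Each of $\pm1$ receives mass $u+o(1)$, and the rest concentrates at zero. Odd Fourier coefficients vanish and even ones are unchanged. ∎

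**Theorem 2.** *Let $q=2$, fix $k\ge2$, and write $\max\bar{\mathcal C}^{(k)}=n\ln2-\ln n-\gamma_k(n)$.*

*(a) For $k\le5$, $\gamma_k(n)$ tends to the value $\gamma_k$ in Table I. Along any sequence of maximizers, $e^{H(X)}/n$ has the limit listed there.*

*(b) For $k\ge6$, put $G_k=2^k-2-k(k-1)$. As $n\to\infty$,*
$$1+\ln\frac{G_k-\binom{k-1}3}{2k}-o(1)\le\gamma_k(n)\le1+\ln\frac{G_k}{2k}+o(1).$$

*(c) For all sufficiently large $n$, the normalized Cohesion of every linear code is at least $1/20$ below the maximum.*

*Proof.* By (3), $\gamma_k(n)$ is the minimum of $\Phi-\ln n$.

*Upper bounds.* For the distributions of Lemma 7, Lemmas 4 and 5 give
$$\Phi-\ln n\to-\ln u+\frac1{2k}\begin{cases}u(2^k-1-k)-\binom k2,&u\ge1,\\[2pt] u\big(2^k-2-k(k-1)\big),&u\le\frac12.\end{cases}$$
Take $u=4,\frac32,1,\frac12$ for $k=2,3,4,5$, and $u=2k/G_k\le\frac12$ for $k\ge6$. These choices give the claimed upper bounds.

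*Lower bounds.* We may assume $\Phi\le2\ln n$. Lemma 4 then gives $\chi=O(\ln n/n)$, so $n\chi^{3/2}=o(1)$. Put $u=ne^{-H(X)}$.

Suppose that $g(z)\ge a_0+a_1z$ on $[-1,1]$, with $a_0,a_1\ge0$. Set
$$G=g(1)-a_0-a_1,\qquad\theta=\frac{\binom k2-a_0}{2k}.$$
Lemma 5 gives $\int g\,d\nu\ge a_0+Gu$. Combining this with Lemma 4 and $W_1\ge0$, and then minimizing over $u$, we obtain
$$\Phi-\ln n\ge-\ln u+\frac{\kappa Gu}{2k}-\kappa\theta-o(1)\ge1+\ln\frac{\kappa G}{2k}-\kappa\theta-o(1). \tag{7}$$
We use the following lines.

| $k$ | $a_0+a_1z$ | $G$ | $\theta$ | Why the line lies below $g$ |
|---|---|---|---|---|
| 2 | $0$ | 1 | $1/4$ | $g\ge0$ |
| 3 | $0$ | 4 | $1/2$ | $g\ge0$ |
| 4 | $3$ | 8 | $3/8$ | the difference is $(z+1)(z+3)$ |
| 5 | $5+z$ | 20 | $1/2$ | the difference is $(z+1)(z^2+4z+5)$ |
| 6 | $12+9z$ | 36 | $1/4$ | the tangent at $-\frac12$ is $\frac{201}{16}+9z$ |
| $\ge6$ | $\binom k2+\binom k3z$ | $G_k-\binom{k-1}3$ | 0 | it is the tangent at $0$ |

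With $\kappa=1$, the first four rows match the upper bounds in (a), and the last row proves (b). The function $-\ln u+Gu/(2k)$ has its unique minimum at $u=2k/G$ and diverges at $0$ and $\infty$. For $k\le5$, maximizers must therefore have $u\to2k/G$. This completes (a).

*Linear codes.* Now (7) holds with $\kappa=\ln4$. We compare it with the upper bounds, omitting $o(1)$ terms.

- For $k\le5$, the gap is $\ln\kappa-(\kappa-1)\theta>0.13$.
- For $k=6$, it is $\ln(3\kappa)-\kappa/4-\ln(8/3)>0.09$.
- For $k\ge7$, we have $G=\sum_{j\ge4}\binom kj\ge2^{k-1}$ and $\binom{k-1}3\le\frac5{16}2^{k-1}$. So $G_k/G\le21/16$, and the gap is at least $\ln(16\kappa/21)>0.054$. ∎

## V. RELATED WORK

Ay [5] posed the problem of maximizing divergence from an exponential family. Rauh [6], and later Alexandr and Hoşten [8], developed algorithms for it and solved particular models. The results closest to Theorem 1 are those of Matúš [4] and Reing et al. [1], which attain $d\ln q$ when an MDS structure exists. Outside that range, the general lower bounds in this literature come from codes or from a dimension count [7]. Both use distributions with uniform marginals, so Proposition 1 limits them to $\ln2q$ when $n\ge2qd$.

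Equality of marginals is called bounded indistinguishability in cryptography [12]. Lin et al. [13] avoid alphabet restrictions in secret sharing by allowing small errors in privacy and reconstruction. In (2), the marginals must agree exactly.

Several ingredients of Theorem 1 are familiar. For $q=2$, the functions of Lemma 1 are the usual symmetric dual polynomials [14]. Lemma 3 uses a generating function of Meixner–Pollaczek type. Averaging random translates is the idea behind Wyner's soft covering argument [15], although here the spheres are deliberately too few to cover. A related contrast between $L^2$ and smaller exponents appears in the recent counterexample to heat smoothing [16], which we do not use.

Buzzi and Zambotti [17] found the leading order of maximal neural complexity, a weighted sum of Cohesion measures, using random supports of exponential size. Theorem 2 concerns a single fixed order, where supports of linear size suffice. The weights $W_j$ and their relation to overlap moments are standard in factorial design [18]. The bound on the mass of $\nu$ is Welch's inequality, and the use of lines below $g$ follows Delsarte's linear programming method. Lemma 4 transfers these quadratic estimates to Shannon entropy with the correct constant.

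The proof of Proposition 2 is an entropy form of Rao's argument for orthogonal arrays. Its two matrix inequalities are standard, and Bach [19] uses related comparisons for moment matrices. We include it only to mark the limit of Theorem 1.

## VI. DISCUSSION AND FUTURE WORK

The length restriction on MDS codes has a limited effect on the maximal divergence. For every $\epsilon>0$, one alphabet attains a fraction $1-\epsilon$ of the MDS value for all lengths and orders at once. Our distributions use random translates and are not claimed to be exact maximizers. We do not know whether the loss of order $\ln\ln q$ per symbol is necessary, and the constant obtained for three letters is very small.

Theorem 2 refutes the most direct reading of the suggestion in [1], namely that some linear code always maximizes Cohesion. For $k=2$, an asymptotically optimal distribution instead has about $n/4$ nearly orthogonal outcomes, with weak correlations spread over many pairs. The exact constants for $k\ge6$, and their analogues for larger alphabets, remain open.

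## APPENDIX

### Proof of Proposition 2

Let $s=\lfloor k/2\rfloor$ and $V=\sum_{j\le s}\binom nj$. For $x\in\{\pm1\}^n$, define the unit vector
$$v_x=V^{-1/2}\Big(\prod_{i\in S}x_i\Big)_{|S|\le s}.$$
If $p$ and $p'$ have the same $k$th order marginals, they give the same matrix $\sum_xp(x)v_xv_x^{\mathsf T}$. Let $\sigma$ be its vector of eigenvalues, with orthonormal eigenvectors $e_i$.

The Gram matrix of the vectors $\sqrt{p(x)}\,v_x$ has diagonal $p$ and the same nonzero eigenvalues. Schur's majorization theorem gives $H(\sigma)\le H(p)$.

The channel that sends $x$ to $i$ with probability $\langle e_i,v_x\rangle^2$ maps $p'$ to $\sigma$. It maps $U$ to the uniform distribution on $V$ points. Thus $n\ln2-H(p')\ge\ln V-H(\sigma)$, and
$$M_2(n,k)\le\ln(2^n/V).$$

A binomial variable with parameters $n$ and $s/n$ has median $s$. Data processing for the event that it is at most $s$ gives
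$$\tfrac12\ln(2^n/V)-\ln2\le nD\big(\mathrm{Ber}(s/n)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\frac{(n-2s)^2}n\le\frac{(d+1)^2}n.$$
This proves the first bound.

For the second, generate a code by a uniformly random binary $k\times n$ matrix. Each $k\times k$ submatrix has expected kernel size at most $2$, so its expected nullity is at most $1$. Some such code therefore has $h_k\ge(k-1)\ln2$ and $H(X)\le k\ln2$. Its normalized Cohesion is at least $(d-n/k)\ln2$. ∎
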